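# Spurious Local Minima and Sharp Energy Barriers in Residual Neural Likelihood Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A likelihood surrogate for a Bayesian inverse problem can be trained by minimizing the expected Kullback–Leibler divergence between the true and the approximate posterior. Schneider, Helin and Taghizadeh proved that this objective is convex in the potential. We determine what remains of this property in their residual approximation, where the noise is Gaussian and the forward map is learned. For linear Gaussian problems we find all critical points, and show that spurious local minima exist exactly when every measurement direction has signal-to-noise ratio above $(70+26\sqrt{13})/27\approx6.06$. For nonlinear problems with a regular point and small noise level $\sigma$, every class of maps with $K$-Lipschitz derivatives has a barrier of order $K^{-3}\sigma^{-2}$ between the constant maps and the truth. This order is sharp, and the barrier encloses a local minimum with error of order $\log(1/\sigma)$. Finally, a circle packing produces a spurious local minimum on the space of all forward maps.

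## 1. Introduction

Posterior sampling requires many likelihood evaluations. When the forward map is expensive or unknown, one can learn a surrogate from joint samples of the unknown and the measurement. The usual training criterion is the likelihood of the measurement [13]. Schneider, Helin and Taghizadeh [1] use the error of the resulting posterior instead, and prove that this criterion is convex in the un-normalized potential.

Two of the three approximations in [1] do not learn the potential freely. They learn a forward map and insert it into a Gaussian potential. With known noise, likelihood training of such a model is a convex least squares problem. We ask whether the posterior criterion keeps at least the main consequence of convexity, that local minima are global. It does not, and we quantify the failure.

### 1.1. State of the art

The convexity result is [1, Theorem 2.8]. It requires a convex class of potentials. The residual class is listed as admissible in [1, Example 2.1], but it is in general not convex; see (1.3) below. The loss of convexity in network weights is noted in [1, Remark 2.9]. The obstruction found here is present before any network is chosen.

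The closest positive result is due to Schneider and Helin [2, Theorem 2.7]. They fix the forward surrogate and learn a constant shift and the noise precision. The objective is then bi-convex, and its Hessian is positive semi-definite at every critical point. Baptista, Stuart and Tran [3] describe the global minimizers of related conditional losses for Gaussian data. For a supervised contrastive loss with unconstrained features, conditions under which all local minima are global are given in [4]. We know of no earlier analysis of the local minima when the forward map is learned.

Non-global optima are known for the conditional likelihood of some Bayesian networks [5] and for the marginal likelihood of Gaussian mixtures [7, 8]. These results do not apply here: the marginal likelihood enters our objective with the opposite sign. For a finitely supported prior, our objective is that of soft learning vector quantization [6].

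We use three classical tools. These are the spectral description of critical points, as in [9], the Maurey–Pisier rotation argument [11], and power diagrams [12].

### 1.2. The problem setting

Let $\mu$ be a prior with finite second moment on a separable Hilbert space $H$. Let $A_0:H\to\mathbb R^m$ be Lipschitz, and

$$y=A_0(x)+\varepsilon,\qquad x\sim\mu,\quad\varepsilon\sim\mathcal N(0,\sigma^2I).$$

Any other known noise covariance reduces to this one by a linear change of $y$. We write $\lambda$ for the joint law, $\pi$ for the law of $y$ and $\mu^y$ for the posterior. A candidate map $A$ defines

$$f_A(x,y)=\frac{|A(x)-y|^2}{2\sigma^2},\qquad Z_A(y)=\mathbb E^\mu e^{-f_A(x,y)},\qquad r_A=\frac{e^{-f_A}}{Z_A},\qquad\mu_A^y=r_A(\cdot,y)\,\mu .$$

Up to an additive constant, the objective of [1] is

$$J(A):=\mathbb E^\pi D_{KL}(\mu^y\|\mu_A^y)=\mathcal I+\mathbb E^\lambda f_A+\mathbb E^\pi\log Z_A,\tag{1.1}$$

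where $\mathcal I$ is the mutual information of $x$ and $y$. Thus $J(A_0)=0$. A constant map ignores the data and has $J=\mathcal I$. We call a local minimum *spurious* if its value is positive.

Let $\pi_A$ be the law of $A(x)+\varepsilon$. The chain rule for the KL-divergence gives

$$J(A)=\frac1{2\sigma^2}\mathbb E^\mu|A-A_0|^2-D_{KL}(\pi\|\pi_A).\tag{1.2}$$

The convexity theorem does not transfer to $J$ because of the last term in

$$\alpha f_A+(1-\alpha)f_{A'}=f_{\alpha A+(1-\alpha)A'}+\frac{\alpha(1-\alpha)}{2\sigma^2}|A-A'|^2.\tag{1.3}$$

### 1.3. Our contribution

We treat three classes of forward maps, of increasing size.

- **Linear maps.** Theorem 2.1 lists all critical points for linear Gaussian problems and gives the exact threshold for spurious local minima. Above it, gradient flow from zero extracts less than $0.53$ nats per measurement, however informative the data are.
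- **Smooth maps.** Theorem 3.3 shows that at small noise, no continuous descent leads from a constant map to the truth. The forward map needs only one regular point. The result covers infinite-dimensional convex classes as well as smooth neural networks with bounded weights. Theorem 3.7 shows that the barrier height is optimal in both the noise level and the smoothness bound.
- **All maps.** Theorem 4.1 shows that spurious local minima can remain when no restriction is placed on the forward map.

The three cases occupy Sections 2, 3 and 4. Section 5 concludes, and the appendices contain the proofs of the lemmas.

## 2. Linear forward maps and the exact threshold

In this section the objective has a closed form. We use it to find the critical points and then decide which of them are minima.

### 2.1. Assumptions

**Assumption 1.** The prior is $\mathcal N(0,\mathcal C)$ with $\mathcal C$ injective, and $A_0$ is linear. The objective is minimized over all bounded linear maps $H\to\mathbb R^m$.

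Put $G=\sigma^{-1}A\mathcal C^{1/2}$ and define $G_0$ likewise. The map $A\mapsto G$ is continuous and injective, has dense range, and satisfies $\|G\|_{HS}=\sigma^{-1}\|A\|_{L^2(\mu)}$. Let $s_1^2\ge\dots\ge s_m^2$, with $s_i\ge0$, be the eigenvalues of $G_0G_0^*$. These are the signal-to-noise ratios, and $\mathcal I=\frac12\sum_i\log(1+s_i^2)$.

The function $h(\theta)=\theta^{-1}+\theta+\theta^3$ is strictly convex on $(0,\infty)$. It attains its minimum $s_*$ at $\theta_*$, where

$$\theta_*^2=\frac{\sqrt{13}-1}6,\qquad s_*^2=\frac{70+26\sqrt{13}}{27}.$$

For $s\ge s_*$, let $\theta_-(s)\le\theta_+(s)$ be the solutions of $h(\theta)=s$. Both are smaller than $s$.

### 2.2. Main properties

**Theorem 2.1.** *Let Assumption 1 hold.*

1. *The critical points of $J$ are exactly the maps*
$$A=\sum_{i=1}^m\frac{\theta_i}{s_i}u_iu_i^\top A_0\qquad(0/0:=1),$$
*where $(u_i)$ is an orthonormal basis with $G_0G_0^*u_i=s_i^2u_i$, and for each $i$ either $\theta_i=s_i$ or $h(\theta_i)=s_i$.*
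2. *$J$ has a spurious local minimum if and only if $s_m>s_*$.*
3. *If $s_1>\dots>s_m>s_*$, there are $3^m$ critical points. Exactly $m+1$ of them are local minima, namely those with $\theta_i=s_i$ for $i\le k$ and $\theta_i=\theta_-(s_i)$ for $i>k$, where $0\le k\le m$. All others have a direction of negative curvature.*
4. *The $L^2(\mu)$ gradient flow within the linear maps, started at $A=0$, converges to the critical point $\hat A$ with $\theta_i=\theta_-(s_i)$ whenever $s_i\ge s_*$. If $s_m>s_*$, then $\hat A$ is a strict local minimizer and $J(\hat A)>\mathcal I-0.53\,m$.*

Call an index *exact* if $\theta_i=s_i$, and *shrunk* if $h(\theta_i)=s_i$. The following two lemmas are proved in Appendix A.

**Lemma 2.2.** *If symmetric matrices $P\succeq0$ and $S$ satisfy $S+PSP=SPS$, then they commute.*

**Lemma 2.3.** *Consider the Hessian in $G$ at a point listed in Theorem 2.1(1). It is coercive if every shrunk index $i$ satisfies $\theta_i<\theta_*$ and $s_i<s_j$ for all exact $j$. It has a negative direction if some shrunk index $i$ satisfies $\theta_i>\theta_*$, or $s_i>s_j$ for some exact $j$.*

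*Proof of Theorem 2.1.* Let $P=GG^*$, $\Sigma=I+P$ and $\Sigma_0=I+G_0G_0^*$. By (1.2),

$$J=\tfrac12\|G-G_0\|_{HS}^2-\tfrac12\big[\operatorname{tr}(\Sigma^{-1}\Sigma_0)-m+\log\det(\Sigma\Sigma_0^{-1})\big].\tag{2.1}$$

Differentiation gives

$$\nabla J=(I+S)G-G_0,\qquad S=\Sigma^{-1}(\Sigma_0-\Sigma)\Sigma^{-1}.\tag{2.2}$$

**Step 1: Critical points.** If $G_0=(I+S)G$, then $\Sigma_0-\Sigma=SP+PS+SPS$. The left side also equals $(I+P)S(I+P)$. Hence $S+PSP=SPS$.

By Lemma 2.2 there is an orthonormal basis with $Pu_i=\theta_i^2u_i$, $\theta_i\ge0$, and $Su_i=\kappa_iu_i$. The equation becomes $\kappa_i(1+\theta_i^4)=\kappa_i^2\theta_i^2$. So either $\kappa_i=0$, or $\theta_i>0$ and $\kappa_i=\theta_i^2+\theta_i^{-2}$. Since $G_0G_0^*=(I+S)P(I+S)$, after reordering we have $s_i=(1+\kappa_i)\theta_i$. This equals $\theta_i$ or $h(\theta_i)$, and $G=(I+S)^{-1}G_0$ has the stated form.

Conversely, let $v_i=G_0^*u_i/s_i$, with $v_i=0$ if $s_i=0$. At $G=\sum_it_i\,u_i\otimes v_i$, formula (2.2) reads

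$$\nabla J=\sum_i\frac{(t_i-s_i)(1+t_i^2+t_i^4-s_it_i)}{(1+t_i^2)^2}\,u_i\otimes v_i .\tag{2.3}$$

This vanishes at all the listed points, which proves (1).

**Step 2: Local minima.** A spurious local minimizer has a shrunk index. Every shrunk index has $s_i\ge s_*$. If $s_i=s_*$, then by (2.3) the objective is strictly decreasing in $t_i$ near $\theta_*$. So at a local minimizer all shrunk indices have $s_i>s_*$. By Lemma 2.3, all exact indices have $s_j\ge s_i>s_*$. Hence $s_m>s_*$.

Conversely, if $s_m>s_*$, the point with $\theta_i=\theta_-(s_i)$ for all $i$ is a strict local minimizer by Lemma 2.3. Its posterior covariance differs from the true one, so it is spurious. This proves (2). When the $s_i$ are distinct, the $u_i$ are unique up to sign, and (3) follows from (1) and Lemma 2.3.

**Step 3: Gradient flow.** By (2.3), the flow from zero decouples. Each $t_i$ increases to the first zero of its coefficient, which identifies $\hat A$.

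Suppose $s_m>s_*$. For a given index write $p=\theta_i^2$ and $g=s_i\theta_i$. By (2.1), its contribution to $J(0)-J(\hat A)$ is

$$g-\frac{g^2}{2(1+p)}-\frac p2-\frac p{2(1+p)}+\frac{\log(1+p)}2\le\frac12\Big[1+\log(1+p)-\frac p{1+p}\Big],$$

where we maximized over $g$. The right side increases with $p$ and is below $0.53$ at $p=\theta_*^2$. ∎

**Remark 2.4.** In one whitened coordinate, the approximate posterior is $\mathcal N\big(\theta y/(1+\theta^2),\,1/(1+\theta^2)\big)$. Its mean is unchanged by $\theta\mapsto1/\theta$, and $\theta_-(s)\sim1/s$ as $s\to\infty$. So $\hat A$ gives almost the correct posterior mean, with almost the prior variance.

A single weakly informative measurement turns all spurious minima into saddles. This resembles the role of rank deficiency in low-rank semidefinite programming [10].

## 3. Smooth forward maps and energy barriers

We now show that small noise causes a similar obstruction for nonlinear problems, in every smooth class.

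### 3.1. Assumptions

**Assumption 2.** There is an open ball $B$ with centre $x_*$ such that:

- on $B$, the prior is bounded above and below by positive multiples of a Gaussian measure $\gamma=\mathcal N(x_*,\mathcal C)$ with $\mathcal C$ injective;
- $A_0$ is continuously differentiable on $B$, and $DA_0(x_*)$ is onto $\mathbb R^m$.

Suppose $A_0\in C^1$ has a surjective derivative somewhere. Then the assumption holds for every prior with a positive continuous density on $\mathbb R^n$. It also holds for every non-degenerate prior $\mathcal N(0,\mathcal C)$ on $H$. In that case, choose $x_*$ in the dense range of $\mathcal C$ and apply the Cameron–Martin formula.

**Definition 3.1.** A set $\mathcal A$ of maps $H\to\mathbb R^m$ is a *$K$-smooth class* if:

- it contains $A_0$ and a constant map, and is closed under pointwise limits;
- $|A(0)|$ and the Lipschitz constant of $A$ are bounded over $\mathcal A$;
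- every $A\in\mathcal A$ has a $K$-Lipschitz derivative on $B$.

We give $\mathcal A$ the topology of pointwise convergence. It is then compact and metrizable by the Arzelà–Ascoli theorem. A local minimizer in this topology remains one in every stronger topology and in every continuous parametrization.

**Example 3.2.** The set of all maps obeying three given, sufficiently large bounds of this kind is a convex $K$-smooth class. Networks of a fixed architecture with tanh, softplus or GELU activation and weights in a compact set form a $K$-smooth class for some $K$, provided they represent $A_0$ and a constant.

### 3.2. The barrier

**Theorem 3.3.** *Let Assumption 2 hold. There are $c_0,c_1>0$, depending only on $\mu$, $A_0$ and $B$, with the following property. Suppose*

$$K\ge1,\qquad\sigma\le c_0,\qquad K^3\sigma^2\log(1/\sigma)\le c_0,$$

*and put $b=c_1K^{-3}\sigma^{-2}$. Then $b>2\mathcal I$, and in every $K$-smooth class:*

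1. *every continuous path from a constant map to $A_0$ reaches a point with $J\ge b$;*
2. *every map joined to a constant by a continuous path on which $J<b$ satisfies $J\ge c_1\log(1/\sigma)$;*
3. *there is a local minimizer with $J\ge c_1\log(1/\sigma)$.*

The Gaussian bound on entropy gives, for small $\sigma$,

$$\mathcal I\le\frac m2\log\Big(1+\frac{\mathbb E^\mu|A_0|^2}{m\sigma^2}\Big)\le2m\log(1/\sigma).\tag{3.1}$$

So the error in (2) and (3) is at least a fixed fraction of the error made by ignoring the data.

The proof tracks the proportion of points at which $A$ has the wrong derivative. Since $\operatorname{ran}\mathcal C$ is dense, there is a linear map $T:\mathbb R^m\to\operatorname{ran}\mathcal C$ with $DA_0(x_*)T=I$. Put

$$\eta=\tfrac1{100},\qquad\partial A(x)=DA(x)T,\qquad\chi_A(x)=\|\partial A(x)-I\|,$$

with the operator norm. Let $B_k$ be the open ball of radius $kR$ about $x_*$. Choose $R$ so small that $B_4\subset B$ and $\chi_{A_0}\le\eta$ on $B_4$. Let $\varphi$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac12,\infty)$, and be affine in between. Define

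$$\Theta(A)=\frac1{\gamma(B_1)}\int_{B_1}\varphi(\chi_A)\,d\gamma .$$

Then $\Theta(A_0)=0$, while $\Theta=1$ at constant maps.

In the next two lemmas, $A$ belongs to a $K$-smooth class, $1\le K\le\sigma^{-2/3}$, and $\sigma$ is sufficiently small. The threshold for $\sigma$ and the constants $c,C>0$ depend only on $\mu$, $A_0$ and $B$. The proofs are in Appendix B.

**Lemma 3.4.** *If $\Theta(A)=\frac12$, then $J(A)\ge cK^{-3}\sigma^{-2}-C$.*

**Lemma 3.5.** *If $\Theta(A)\ge\frac12$, then $J(A)\ge c\log(1/\sigma)-C$.*

*Proof of Theorem 3.3.* Jensen's inequality gives $-\mathbb E^\mu f_A\le\log Z_A\le0$. So $J$ is continuous on $\mathcal A$ by (1.1) and dominated convergence. The bound on the Lipschitz constant of $DA$ makes difference quotients converge to $\partial A(x)$ uniformly over $\mathcal A$. Hence $A\mapsto\partial A(x)$ is continuous, and so is $\Theta$.

Take $c_1=c/2$. For small $c_0$, the lemmas apply and their additive constants are absorbed. Also $b>2\mathcal I$ by (3.1).

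A path in (1) must cross $\{\Theta=\frac12\}$, where $J\ge b$. A path in (2) cannot meet this set, so it stays in $\{\Theta>\frac12\}$ and Lemma 3.5 applies.

For (3), minimize $J$ over the compact set $\{\Theta\ge\frac12\}$. This set contains a constant map, so the minimum is at most $\mathcal I<b$. The minimizer therefore lies in the open set $\{\Theta>\frac12\}$. It is a local minimizer on $\mathcal A$, and Lemma 3.5 applies to it. ∎

**Remark 3.6.** The proof of (3) only compares values. It therefore applies to any continuous empirical objective that is uniformly within $\mathcal I/2$ of $J$, up to an additive constant.

It also covers the calibrated residual approximation of [1] with a learned covariance $\tau^2I$, where $0<\underline\tau\le\tau\le\bar\tau$ and $\bar\tau\ge\sigma$. The noise level of the model enters the estimates only through (B.4). So the theorem holds with $b=c_1K^{-3}\bar\tau^{-2}$, provided $K^3\bar\tau^2\log(1/\sigma)\le c_0$.

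### 3.3. Sharpness

**Theorem 3.7.** *Suppose that $DA_0$ is Lipschitz on $H$ and that each coordinate of $A_0(x)$ has a bounded density. There is $C=C(\mu,A_0)$ such that, for all $K\ge C$ and $\sigma>0$, some continuous path $(A_t)$ from $0$ to $A_0$ satisfies*

$$\sup_tJ(A_t)\le\mathcal I+\frac m2+CK^{-3}\sigma^{-2}.$$

*Along this path $DA_t$ is $K$-Lipschitz, $\operatorname{Lip}(A_t)\le\operatorname{Lip}(A_0)$ and $|A_t|\le|A_0|$.*

*Proof.* Let $w=\operatorname{Lip}(A_0)^2/K$. For $t\in[0,\infty]$, let $\psi_t(u)$ be the average over $[u-w,u+w]$ of the projection onto $[-t,t]$. Set $A_t=\psi_t\circ A_0$, coordinate by coordinate.

The function $\psi_t$ is odd, $0\le\psi_t'\le1$, and $\operatorname{Lip}(\psi_t')\le1/(2w)$. Hence $\operatorname{Lip}(DA_t)\le\operatorname{Lip}(DA_0)+K/2\le K$, and the other two bounds on $A_t$ hold.

Since $A_t$ takes values in $Q=[-t,t]^m$, we have $\log Z_{A_t}(y)\le-\operatorname{dist}(y,Q)^2/(2\sigma^2)$. Insert this in (1.1), and apply Jensen's inequality in the noise to the convex function $\operatorname{dist}(\cdot,Q)^2$. With $u=A_0(x)$, this gives

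$$J(A_t)\le\mathcal I+\frac m2+\frac1{2\sigma^2}\sum_{k=1}^m\mathbb E^\mu\big[(\psi_t(u_k)-u_k)^2-(|u_k|-t)_+^2\big].$$

The bracket vanishes unless $\big||u_k|-t\big|\le w$. This event has probability $O(w)$, and on it the bracket is at most $4w^2$. ∎

When both theorems apply, the lowest pass in the convex class of Example 3.2 therefore has height of exact order $K^{-3}\sigma^{-2}$.

## 4. Unrestricted forward maps

The barrier of Section 3 shrinks as $K$ grows. One might hope that all local minima are global once no restriction is placed on $A$. The following example rules this out.

**Theorem 4.1.** *There are a linear map $A_0:\mathbb R^6\to\mathbb R^2$ and $c>0$ with the following property. For every sufficiently small $\sigma$, there is a prior on the six standard basis vectors for which $J$ has a spurious local minimizer $\hat A$ on all of $L^2(\mu;\mathbb R^2)$. Moreover, $|\hat A-A_0|\ge c$ at every atom.*

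*Proof.* A map is a configuration $a=(a_1,\dots,a_6)$ of points in the plane. For small $\epsilon>0$, take six closed discs $D_i$ with the following centres $a_i^0$ and radii $\rho_i$.

| | left | middle | right |
|---|---|---|---|
| top | $(-6,7)$, radius $3+\epsilon$ | $(\epsilon,7)$, radius $3$ | $(6,7)$, radius $3-\epsilon$ |
| bottom | $(-6,0)$, radius $4-\epsilon$ | $(-\epsilon,0)$, radius $2$ | $(6,0)$, radius $4+\epsilon$ |

Neighbours in a row touch, as do the two left discs and the two right discs. All other pairs stay a positive distance apart as $\epsilon\to0$.

Let $a^0$ be the true map, and give atom $i$ mass proportional to $e^{\rho_i^2/2\sigma^2}$. Write $q_i(y)=|y-a_i|^2-\rho_i^2$, and $q_i^0$ for the same function at $a^0$. The approximate posterior weights are proportional to $e^{-q_i/2\sigma^2}$. Hence $J(a)$ is a positive multiple of $\mathcal E(a)-\mathcal E(a^0)$, where

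$$\mathcal E(a)=\sum_i\int_{\mathbb R^2}e^{-q_i^0/2\sigma^2}\log\Big(1+\sum_{j\ne i}e^{(q_i-q_j)/2\sigma^2}\Big)dy .$$

**Step 1: A second configuration with the same decision boundaries.** Call $a$ *matching* if, for every touching pair, the affine function $q_j-q_i$ vanishes on the tangent line through the point of contact. Let $d_i=a_i-a_i^0$, and let $n$ be the unit vector from $a_i^0$ to $a_j^0$. The condition for this pair is

$$d_i-d_j\parallel n,\qquad(n\cdot d_i)^2-2\rho_i\,n\cdot d_i=(n\cdot d_j)^2+2\rho_j\,n\cdot d_j.\tag{4.1}$$

The vertical offsets are thus constant in each row, say $\beta$ at the bottom and $\beta'$ at the top. The two vertical contacts require $\beta^2-2(4\mp\epsilon)\beta=\beta'^2+2(3\pm\epsilon)\beta'$. Subtracting gives $\beta=\beta'$, and then $\beta=0$.

The left discs share a horizontal offset, which we write as $\epsilon U+\epsilon^2V$. We write that of the right discs as $\epsilon U-\epsilon^2V$. Each row has radii $(\rho+\iota\epsilon,\rho',\rho-\iota\epsilon)$, with $(\rho,\rho',\iota)=(4,2,-1)$ or $(3,3,1)$. The two equations (4.1) of a row are equivalent to the following: the middle offset is $-\epsilon[\rho U-\epsilon^2V(U-\iota)]/\rho'$, and

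$$U^2+\epsilon^2V^2-2\rho V-2\iota U=[\rho U-\epsilon^2V(U-\iota)]^2/\rho'^2 .$$

At $\epsilon=0$, the two rows give

$$3U^2-2U+8V=0,\qquad U+3V=0 .$$

This system has the root $(14/9,-14/27)$, with Jacobian determinant $14$. By the implicit function theorem, for small $\epsilon>0$ there is an isolated matching configuration $a^*=a^0+O(\epsilon)$. All six of its offsets are non-zero.

**Step 2: The value at $a^*$.** We claim that at $a^*$,

$$q_i^0+q_j-q_i\ge0\quad\text{on }D_i,\qquad j\ne i.\tag{4.2}$$

If the discs do not touch, the left side is $q_j^0+O(\epsilon)>0$. If they touch, let $\ell$ be the distance from $y\in D_i$ to the tangent line. Then $q_j-q_i=2|a_j^*-a_i^*|\ell\ge2\rho_i\ell$, while $-q_i^0\le\rho_i^2-(\rho_i-\ell)^2\le2\rho_i\ell$. This proves (4.2). We now fix $\epsilon$.

We have $\log(1+\sum_je^{t_j})\le\sum_j(1+|t_j|)e^{\min(t_j,0)}$. With (4.2), this gives for $\sigma\le1$

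$$\mathcal E(a^*)\le\sum_{i\ne j}\int\Big(1+\frac{|q_i-q_j|}{2\sigma^2}\Big)e^{-(q_i^0)_+/2\sigma^2}dy\le C\sigma^{-2}.$$

**Step 3: The values around $a^*$.** Take a closed ball $\mathcal B$ about $a^*$ that contains no other matching configuration. Take it so small that $a_i\ne a_j$ for $i\ne j$, and $|a_i-a_i^0|\ge c$, throughout $\mathcal B$.

Let $a\in\partial\mathcal B$. Suppose that $q_j-q_i\ge0$ on $D_i$ for all ordered touching pairs. Then each zero line separates two touching discs and must be their tangent line, so $a$ would be matching. Hence $q_i>q_j$ at an interior point of some $D_i$.

By continuity and compactness of $\partial\mathcal B$, there is $\delta>0$ with the following property. Each $a\in\partial\mathcal B$ admits indices $i\ne j$ and a set of area $\delta$ on which $q_i\ge q_j$ and $q_i^0\le-\delta$. Therefore

$$\mathcal E(a)\ge\delta e^{\delta/2\sigma^2}\log2\qquad\text{on }\partial\mathcal B .$$

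For small $\sigma$ this exceeds $\mathcal E(a^*)$, so the minimum over $\mathcal B$ is attained in the interior.

It remains to see that this minimum is spurious. If $J(a)=0$, then $q_i-q_j=q_i^0-q_j^0$ for all $i,j$. The linear terms force all $d_i$ to equal one vector $d$. The constant terms force $d\perp a_i^0-a_j^0$ for all $i,j$. So $a=a^0\notin\mathcal B$. ∎

In this example the prior depends on $\sigma$, and $J(\hat A)$ is exponentially small in $\sigma^{-2}$. The learned forward map is nevertheless wrong by at least $c/\sigma$ noise standard deviations at every atom.

## 5. Conclusions

The convexity theorem of [1] does not extend to learned forward maps, even in the weak form that local minima are global. We found the exact threshold for linear Gaussian problems and the exact order of the barrier for smooth classes. The consistency theorem of [1] concerns approximate global minimizers and is not affected. By (1.3), convexity is restored if $A$ ranges over a convex class and a free scalar function of $x$ is added to $f_A$.

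Theorem 3.3 concerns continuous paths, so it does not exclude escape by large or noisy steps. It also needs the noise to be small in all $m$ measurement directions. Theorem 2.1 shows that a condition of this kind is necessary for spurious minima in the linear class. We leave open whether the unrestricted objective has spurious minima for $m=1$, and whether their values can be large for $m\ge2$.

## Appendix A. Auxiliary results for linear maps

*Proof of Lemma 2.2.* Put $X=P^{1/2}SP^{1/2}$. The hypothesis gives $X+PXP=X^2$, and hence

$$(PX)^2=X^3-X^2 .$$

Both $P$ and $X$ vanish on $\ker P$ and preserve $\operatorname{ran}P$. On the latter space, $PX$ is similar to the symmetric matrix $P^{1/2}XP^{1/2}$. So $(PX)^2$ has non-negative eigenvalues. Every eigenvalue $t$ of $X$ therefore satisfies $t^2(t-1)\ge0$, which gives $X\succeq0$.

It follows that $PX$ is diagonalizable with non-negative eigenvalues. Such a matrix is a polynomial in its square. Hence $PX$ is symmetric, that is, $P$ and $X$ commute.

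A joint eigenvector with eigenvalues $p>0$ and $t$ satisfies $t(1+p^2)=t^2$. So $1$ is not an eigenvalue of $X$. For $u\in\ker P$, the hypothesis gives $Su=SPSu$. Then $z=P^{1/2}Su$ satisfies $z=Xz$. Hence $z=0$ and $Su=SP^{1/2}z=0$. Thus $S$ vanishes on $\ker P$ and equals $P^{-1/2}XP^{-1/2}$ on $\operatorname{ran}P$. It therefore commutes with $P$. ∎

*Proof of Lemma 2.3.* Write $p_i=\theta_i^2$. The eigenvalues of $S$ are $\kappa_i=0$ for exact indices and $\kappa_i=p_i+1/p_i$ for shrunk ones. In a direction $E$, we have $\dot\Sigma=EG^*+GE^*$ and

$$\dot S=-\Sigma^{-1}\dot\Sigma S-S\dot\Sigma\Sigma^{-1}-\Sigma^{-1}\dot\Sigma\Sigma^{-1}.$$

By (2.2), the Hessian is $\langle E,(I+S)E\rangle+\frac12\operatorname{tr}(\dot S\dot\Sigma)$. With $E_{ij}=u_i^\top Ev_j$, it equals

$$\sum_i(1+\kappa_i)\|E^*u_i\|^2-\frac12\sum_{i,j}k_{ij}(\theta_jE_{ij}+\theta_iE_{ji})^2,\qquad k_{ij}=\frac{1+\kappa_i(1+p_i)+\kappa_j(1+p_j)}{(1+p_i)(1+p_j)}.$$

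This form is coercive in the components of $E^*u_i$ orthogonal to all $v_j$. The rest splits into blocks in the variables $E_{ii}$ and $(E_{ij},E_{ji})$. Each block is a positive diagonal form minus a square. By the Cauchy–Schwarz inequality, it is positive definite if $\tau_{ij}<1$ and has a negative direction if $\tau_{ij}>1$, where

$$\tau_{ij}=k_{ij}\Big(\frac{p_j}{1+\kappa_i}+\frac{p_i}{1+\kappa_j}\Big).$$

This includes $i=j$. It also includes $\theta_j=0$, where the variable $E_{ij}$ is absent.

Let $p=p_i$, $q=p_j$ and $g_p=1+p+p^2$. A shrunk index has $1+\kappa_i=g_p/p$ and $s_i^2=g_p^2/p$. Substitution gives

$$(1+p)(1+q)(1-\tau_{ij})=\begin{cases}1+pq,&i,j\text{ exact},\\[2pt]p^2(s_j^2-s_i^2)/g_p,&i\text{ shrunk},\ j\text{ exact},\\[2pt](1+p^2-pq+q^2)F(p,q)/(g_pg_q),&i,j\text{ shrunk},\end{cases}$$

where $F(p,q)=1-pq(3+2p+2q+p^2+pq+q^2)$.

The function $F$ decreases in each argument. Also $F(p,p)=g_p(1-p-3p^2)$ has the sign of $\theta_*^2-p$. So $F(p,q)>0$ when $p,q<\theta_*^2$, and $F(p,p)<0$ when $p>\theta_*^2$. Both claims follow. By density, a negative direction can be chosen in the range of $A\mapsto G$. ∎

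## Appendix B. Proofs of the barrier estimates

We first record three facts. Since $T$ takes values in $\operatorname{ran}\mathcal C$, the Cameron–Martin density of a shift by $Tz$ is the exponential of a continuous affine function. Hence

$$c\,\mu(E)\le\mu(E+Tz)\le C\mu(E)\qquad\text{for Borel }E\subset B_3,\ \|Tz\|\le R.\tag{B.1}$$

Put $w=K^{-1}\min(\eta\|T\|^{-2},R\|T\|^{-1})$. For $x\in B_3$ and $|z|\le w$,

$$\|Tz\|\le R,\qquad\|\partial A(x+Tz)-\partial A(x)\|\le\eta.\tag{B.2}$$

Since $K\le\sigma^{-2/3}$, we may assume $\sigma\le w/20$.

Finally, $J(A)=D_{KL}(\lambda\|\nu)$ for $\nu=r_A\cdot(\mu\otimes\pi)$. The data processing inequality gives, for every event $\Omega$,

$$J(A)\ge\lambda(\Omega)\log\frac1{\nu(\Omega)}-\log2.\tag{B.3}$$

For $W\subset B_3$, let $\Omega_W=\{(x,y):x\in W,\ |y-A_0(x)|\le\sigma\}$. Then $\lambda(\Omega_W)\ge c\,\mu(W)$.

**Lemma B.1.** *Let $E\subset B_2$ be a Borel set on which $\chi_A\ge\frac14$. There are $|z|\le w$ and $W\subset E+Tz$ such that $\mu(W)\ge c\,\gamma(E)$ and $|A-A_0|\ge w/10$ on $W$.*

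*Proof.* Fix a finite $\eta$-net $\mathcal U$ of the unit sphere of $\mathbb R^m$. For $x\in E$, some $e\in\mathcal U$ satisfies $|(\partial A(x)-I)e|\ge(1-\eta)/4$. By (B.2) and $\chi_{A_0}\le\eta$, the values of $A-A_0$ at $x$ and $x+wTe$ differ by at least $w[(1-\eta)/4-2\eta]>w/5$. One of them thus has norm at least $w/10$.

So one shift $z\in\{0\}\cup w\,\mathcal U$ works on a fraction $1/(1+|\mathcal U|)$ of $E$. Translate that part by $Tz$ and apply (B.1). ∎

### Proof of Lemma 3.4

**Step 1: The transition layer.** Let

$$E=B_2\cap\{\tfrac14<\chi_A<\tfrac12\},\qquad E_0=B_1\cap\{\chi_A\le\tfrac14\},\qquad E_1=B_1\cap\{\chi_A\ge\tfrac12\}.$$

We show that $\gamma(E)\ge c/K$. This is clear if $\gamma(E)\ge\gamma(B_1)/4$. Otherwise, $\Theta(A)=\frac12$ forces $\gamma(E_0),\gamma(E_1)\ge\gamma(B_1)/4$.

Following [11], take independent $\xi,\xi'\sim\mathcal N(0,\mathcal C)$ and put $x_t=x_*+\xi\cos t+\xi'\sin t$. Each $x_t$ has law $\gamma$. With probability $\gamma(E_0)\gamma(E_1)$, the path starts in $E_0$ and is in $E_1$ after a quarter turn. It then stays in $B_2$ and has speed at most $2R$. Since $\chi_A$ is $K\|T\|$-Lipschitz, the path spends time at least $1/(8RK\|T\|)$ in $E$. The expected time in $E$ during the quarter turn is at most $2\gamma(E)$, which proves the claim.

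**Step 2: The cost of the layer.** Lemma B.1 and (B.2) give a set $W$ with $\mu(W)\ge c/K$, on which $|A-A_0|\ge w/10$ and $\chi_A\le\frac12+\eta$.

Let $(x,y)\in\Omega_W$, $d=y-A(x)$ and $\ell=w/20$. Then $|d|\ge\ell$. Choose $e\in\mathcal U$ within $\eta$ of $d/|d|$, and put $x'=x+\ell Te$. By (B.2),

$$\big|A(x')-A(x)-\ell\,d/|d|\big|\le(\tfrac12+3\eta)\ell .$$

Thus $|y-A(x')|\le|d|-\frac25\ell$, and the squared residual drops by at least $\frac25\ell^2$. Consequently,

$$r_A(x,y)\le e^{-\ell^2/5\sigma^2}\sum_{e\in\mathcal U}r_A(x+\ell Te,y)\qquad\text{on }\Omega_W.\tag{B.4}$$

Integrate this, using (B.1) and $\int r_A\,d\mu=1$. We obtain $\nu(\Omega_W)\le Ce^{-\ell^2/5\sigma^2}$. Since $\lambda(\Omega_W)\ge c/K$ and $\ell\ge c/K$, the lemma follows from (B.3). ∎

### Proof of Lemma 3.5

The set $B_1\cap\{\chi_A\ge\frac14\}$ has $\gamma$-measure at least $\gamma(B_1)/2$. So Lemma B.1 gives $W$ with $\lambda(\Omega_W)\ge c$ and $|A-A_0|\ge w/10$ on $W$. Put

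$$\Lambda=\sigma^{1/6-m},\qquad\Omega'=\Omega_W\cap\{r_A>\Lambda\}.$$

**Step 1: Moving $y$ towards $A(x)$.** We have

$$\frac1{r_A(x,y)}=\int\exp\frac{2\langle A(x')-A(x),\,y-A(x)\rangle-|A(x')-A(x)|^2}{2\sigma^2}\,\mu(dx').$$

Replace $y$ by $y+t(A(x)-y)$, with $0\le t\le1$. The new exponent is at most $1-t$ times the old one. Jensen's inequality then gives

$$r_A\big(x,\,y+t(A(x)-y)\big)\ge r_A(x,y)^{1-t}.\tag{B.5}$$

**Step 2: The set $\Omega'$ is small.** For integers $0\le j\le w/(360m\sigma)$, let

$$t_j(x)=\frac{3\sigma j}{|A(x)-A_0(x)|}\le\frac1{12m},\qquad x\in W.$$

There are at least $c/(K\sigma)\ge c\sigma^{-1/3}$ such integers. Let $\Omega_j'$ be the image of $\Omega'$ under $(x,y)\mapsto(x,y+t_j(x)(A(x)-y))$.

The section of $\Omega_j'$ at $x$ lies in a ball of radius $\sigma$. The centres of these balls are spaced $3\sigma$ apart along a line. Hence the $\Omega_j'$ are disjoint. They lie in $B_3\times Y$ for a bounded set $Y$ that does not depend on $A$, $K$ or $\sigma$.

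Let $\omega$ be the product of $\mu$ and Lebesgue measure. The Jacobian in $y$ is $(1-t_j)^m\ge\frac12$, so $\omega(\Omega_j')\ge\omega(\Omega')/2$. By (B.5), $r_A\ge\Lambda\sigma^{1/12}$ on $\Omega_j'$. Therefore

$$c\,\sigma^{-1/3}\Lambda\sigma^{1/12}\,\omega(\Omega')\le\int_{H\times Y}r_A\,d\omega=|Y| .$$

Since $\lambda\le\sigma^{-m}\omega$, we get $\lambda(\Omega')\le C\sigma^{1/12}$. So $\lambda(\Omega_W\setminus\Omega')\ge c$ for small $\sigma$.

**Step 3: The approximate posterior misses the rest.** Fix $y$, and let $E_y=\{x\in B_3:|A_0(x)-y|\le\sigma\}$. If $x,x'\in E_y$ and $x-x'=Tz$, then $(1-\eta)|z|\le|A_0(x)-A_0(x')|\le2\sigma$. Hence the translates $E_y+Tz$, with $z\in3\sigma\mathbb Z^m$ and $\|Tz\|\le R$, are disjoint. There are at least $c\sigma^{-m}$ of them, so (B.1) gives $\mu(E_y)\le C\sigma^m$. It follows that

$$\nu(\Omega_W\setminus\Omega')\le\Lambda\sup_y\mu(E_y)\le C\sigma^{1/6}.$$

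Applying (B.3) to $\Omega_W\setminus\Omega'$ completes the proof. ∎
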